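# LONG-STEP PRIMAL-DUAL AFFINE SCALING FAILS WITH EVERY RATIONAL SCALE-INVARIANT DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu and Vanderbei gave a $2\times2$ semidefinite program on which long-step primal-dual affine scaling fails with the HRVW/KSH/M direction but succeeds with the NT direction. We ask what separates the two, and whether the square root in the NT direction can be avoided. We consider all directions defined by a positive definite linear operator that depends only on the current pair of matrices and agrees with linear programming on diagonal matrices. In order two, a scale-invariant direction is described by one function $\varphi$. If $\varphi$ is monotone near $0$, the algorithm succeeds on every strictly feasible $2\times2$ problem exactly when $\int_0^1 dt/(t\varphi)$ and $\int_0^1\varphi\,dt/t$ both diverge, whatever the step fraction. A parity argument shows that, in every order $n\ge2$, each scale-invariant direction that is rational in the iterate fails on some problem for every step fraction. Alternating the HRVW/KSH/M direction with its dual succeeds on all strictly feasible $2\times2$ problems exactly when the step fraction is at most $(\sqrt5-1)/2$.

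## 1. Introduction

Consider the semidefinite programming (SDP) problem

$$\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

and its dual

$$\text{maximize } b^Tu\quad\text{subject to } Z+\sum_i u_iA_i=C,\quad Z\succeq0,\tag{2}$$

over the space $\mathcal S(n)$ of real symmetric matrices of order $n$. Throughout, the $A_i$ are linearly independent and the starting point is feasible with $X_0,Z_0\succ0$.

The primal-dual affine-scaling direction of Monteiro, Adler and Resende [6] has many extensions to SDP, and with long steps they behave differently. Muramatsu and Vanderbei [10] tested four of them on one problem of order two. The HRVW/KSH/M direction (HKM below), the MT direction and the AHO direction can all lead to a non-optimal point. The NT direction always leads to the optimum.

That comparison leaves the cause open. The NT direction is primal-dual symmetric, and unlike HKM it involves a square root. Is either feature needed? How far can one move from NT before the algorithm fails? This paper answers these questions for scale-invariant directions.

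**1.1. Search Directions.** A *direction* of order $n$ assigns to each pair $X,Z\succ0$ a linear operator $\mathcal E_{X,Z}$ on $\mathcal S(n)$, continuously in $(X,Z)$, such that

- $H\bullet\mathcal E_{X,Z}(H)>0$ for $H\ne0$;
- $\mathcal E_{X,Z}(H)=XHZ^{-1}$ when $X,Z,H$ are diagonal.

The first condition makes the system

$$A_i\bullet\Delta X=0,\qquad \Delta Z+\sum_i\Delta u_iA_i=0,\qquad \Delta X+\mathcal E_{X,Z}(\Delta Z)=-X\tag{3}$$

uniquely solvable for all data. The second recovers the direction of [6] for linear programs.

The direction is *scale-invariant* if $\mathcal E_{aX,Z}=a\,\mathcal E_{X,Z}$ for $a>0$ and

$$\mathcal E_{GXG^T,\,G^{-T}ZG^{-1}}(G^{-T}HG^{-1})=G\,\mathcal E_{X,Z}(H)\,G^T\tag{4}$$

for all invertible $G$. It is *rational* if the coefficients of $\mathcal E_{X,Z}$ are quotients of polynomials in the entries of $X$ and $Z$, with denominators that do not vanish for $X,Z\succ0$.

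Three standard directions are scale-invariant:

(i) HKM [2, 4, 5], where $\mathcal E(H)=(XHZ^{-1}+Z^{-1}HX)/2$;

(ii) dual HKM [4, 5], where $\mathcal E^{-1}(H)=(ZHX^{-1}+X^{-1}HZ)/2$;

(iii) NT [11], where $\mathcal E(H)=DHD$, with $D\succ0$ and $DZD=X$.

The first two are rational. The MT and AHO directions are not scale-invariant and are not treated here.

**1.2. The Algorithm.** Fix a step fraction $\lambda\in(0,1)$. Let $\hat\alpha$ be the largest step along (3) that keeps both matrices positive semidefinite. One iteration is

$$(X^+,u^+,Z^+)=(X,u,Z)+\alpha(\Delta X,\Delta u,\Delta Z),\qquad\alpha=\lambda\hat\alpha .$$

The algorithm *succeeds* if $X_k\bullet Z_k\to0$, and *fails* otherwise. It *jams on the primal side* if it fails, the sequence $(X_k,Z_k)$ has finite length, and $\lim Z_k\succ0$. Jamming on the dual side is defined symmetrically. The HKM failure in [10] is a jam on the primal side.

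**1.3. Results and Earlier Work.** Every scale-invariant direction of order two is determined by a function $\varphi$ on $(0,1]$, its *profile*, and each profile defines a direction in every order. Put

$$I_+=\int_0^1\frac{dt}{t\,\varphi(t)},\qquad I_-=\int_0^1\frac{\varphi(t)\,dt}{t}.$$

We prove the following.

- For profiles monotone near $0$, jamming is possible on the primal side exactly when $I_+<\infty$, and on the dual side exactly when $I_-<\infty$. This holds for all $n\geq 2$ and all $\lambda$ (Theorem 3).
- For such profiles, the algorithm succeeds on all problems of order two exactly when $I_+=I_-=\infty$ (Theorem 6).
- Every rational scale-invariant direction of order $n\ge2$ fails on some problem, for every $\lambda$ (Theorem 5).
- NT and dual HKM succeed on every problem with one constraint, in every order (Theorem 7).
- On problems of order two, alternating HKM with dual HKM always succeeds exactly when $\lambda\le(\sqrt5-1)/2$ (Theorem 9). A rational direction that is not scale-invariant succeeds on them for every $\lambda$ (Theorem 10).

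The closest earlier work is [10]. Its positive result for NT concerns a single problem and is contained in both Theorem 6 and Theorem 7. Our Lemma 4 follows the plan of its Section 3, where geometric decay of $\det X$ makes the steps summable. The example itself is due to Muramatsu [8], and a related failure for semi-infinite programs is due to Vanderbei [15]. These failures come from the long steps: continuous HKM trajectories accumulate only at solutions [12], and affine scaling with NT and short steps is polynomial [1].

Scale invariance of directions was studied by Todd, Toh and Tütüncü [14] and Todd [13]. Families joining HKM to NT appear in Monteiro and Zhang [7] and Muramatsu [9]. Describing an operator by a function of pairs of eigenvalues, as in Lemma 1, is a standard device; see for instance Hiai and Petz [3].

**1.4. Notation and Organization.** We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Frobenius norm, and $g=X\bullet Z$. The letters $c$ and $K$ denote positive constants that do not depend on the iteration and may change between occurrences. The notation $a\asymp b$ means $cb\le a\le Kb$.

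Section 2 gives a normal form and the example. Section 3 treats directions that jam, and Section 4 rational directions. Section 5 treats directions that succeed. Section 6 combines the two HKM directions, and Section 7 concludes.

## 2. The normal form and the SDP example

A *frame* at $(X,Z)$ is an invertible matrix $F$ with

$$X=FWF^T,\qquad Z=F^{-T}F^{-1},\qquad W=\operatorname{diag}(w_1,\dots,w_n).$$

One can take $F=Z^{-1/2}O$, where $O$ is orthogonal and diagonalizes $Z^{1/2}XZ^{1/2}$. The $w_i$ are the eigenvalues of $XZ$. Define $P$ and $Q$ by

$$\Delta X=FW^{1/2}PW^{1/2}F^T,\qquad\Delta Z=F^{-T}QF^{-1}.$$

**Lemma 1.** *For a scale-invariant direction there are continuous positive functions $\varphi_{ij}=\varphi_{ji}$ of $w$, with $\varphi_{ii}=1$, such that the last equation of (3) reads*

$$P+\Phi\circ Q=-I,\qquad\Phi=[\varphi_{ij}(w)].\tag{5}$$

*If the direction is rational, then $\sqrt{w_1w_2}\,\varphi_{12}(w)$ is a rational function of $w$. If $n=2$ and $w_1\ge w_2$, then $\varphi_{12}=\varphi(\sqrt{w_2/w_1})$ for a continuous function $\varphi:(0,1]\to(0,\infty)$ with $\varphi(1)=1$.*

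*Proof.* By (4) we have $\mathcal E_{X,Z}(\Delta Z)=F\,\mathcal E_{W,I}(Q)F^T$. Also by (4), $\mathcal E_{W,I}$ commutes with conjugation by every diagonal sign matrix. For $i\ne j$, the line spanned by $e_ie_j^T+e_je_i^T$ is a joint eigenspace of these conjugations. Hence $\mathcal E_{W,I}$ multiplies it by a number $m_{ij}(w)$, which is positive. On diagonal matrices $\mathcal E_{W,I}$ acts with multipliers $m_{ii}=w_i$. Setting $\varphi_{ij}=m_{ij}/\sqrt{w_iw_j}$ gives (5).

If $\mathcal E$ is rational, so is $m_{12}$. The identity $\mathcal E_{aX,Z}=a\mathcal E_{X,Z}$ makes $\varphi_{12}$ homogeneous of degree $0$. For $n=2$ and $W=I$, the operator commutes with rotations and fixes diagonal matrices, so $\varphi(1)=1$. □

Conversely, any such *profile* $\varphi$ defines a scale-invariant direction in every order, by $\varphi_{ij}=\varphi(\sqrt{w_j/w_i})$ for $w_i\ge w_j$. The profiles of HKM, NT and dual HKM are

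$$\frac{1+t^2}{2t},\qquad 1,\qquad\frac{2t}{1+t^2}.$$

We record some facts that hold whenever each iteration has the form (5) with $\varphi_{ij}>0$ and $\varphi_{ii}=1$.

The step $\alpha$ is the largest number with $\alpha P\succeq-\lambda I$ and $\alpha Q\succeq-\lambda I$. We say that the *primal blocks* if $-\lambda$ is an eigenvalue of $\alpha P$, and that the *dual blocks* if it is an eigenvalue of $\alpha Q$. Since $P_{ii}+Q_{ii}=-1$ and $\Delta X\bullet\Delta Z=0$, we have $g^+=(1-\alpha)g$. Therefore $\alpha\le\lambda$, and

$$\text{the algorithm fails}\iff\sum_k\alpha_k<\infty.\tag{6}$$

The iterates are bounded, because $X_k\bullet Z_0+X_0\bullet Z_k=g_k+g_0\le2g_0$. In particular, if the algorithm succeeds, all its accumulation points are optimal. Finally, $X^+\succeq(1-\lambda)X$ and $Z^+\succeq(1-\lambda)Z$, so at iteration $k$

$$\sqrt{\min_i w_i/\max_iw_i}\ \ge\ c(1-\lambda)^k.\tag{7}$$

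The iteration depends on the data only through the two affine spaces containing $X$ and $Z$. Exchanging these spaces gives the *mirror* problem, which has $n(n+1)/2-m$ constraints. The exchange swaps $P$ and $Q$. Thus the iteration with multipliers $\varphi_{ij}$ on a problem is the iteration with multipliers $1/\varphi_{ij}$ on its mirror.

**Lemma 2.** *Suppose there is one constraint, $A\bullet X=b$, with $b>0$. Put $\tilde A=F^TAF$. Let $d=u^*-u$, where $u^*$ is the dual optimal solution. Then*

$$Q=-\Delta u\,\tilde A,\qquad P=-I+\Delta u\,\Phi\circ\tilde A,\qquad \Delta u=\frac{b}{\sum_{i,j}\sqrt{w_iw_j}\,\varphi_{ij}\tilde A_{ij}^2},\tag{8}$$

*and $0<\Delta u\le g/b$. The largest eigenvalue of $\tilde A$ is $1/d$, and $\tilde A\succeq-KI$ along the whole sequence.*

*Proof.* The first two formulas restate (3) and (5). The third follows from $A\bullet\Delta X=0$ and

$$b=\sum_iw_i\tilde A_{ii}.\tag{9}$$

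By (9) and the Cauchy–Schwarz inequality, $b^2\le g\sum_iw_i\tilde A_{ii}^2$. This gives $\Delta u\le g/b$.

The eigenvalues of $\tilde A$ are those of $Z^{-1}A$, and $d$ is the largest $s$ with $Z-sA\succeq0$. So the largest eigenvalue is $1/d$. Each eigenvalue has the form $\nu/(1-(u-u_0)\nu)$, where $\nu$ is an eigenvalue of $Z_0^{-1}A$. This is at least $\nu$, since $u\ge u_0$. □

In this setting we put $\tau=\alpha\Delta u/d$. Then $d^+=(1-\tau)d$ and $\tau\le\lambda$, with equality exactly when the dual blocks.

Our example, for $n\geq2$, is

$$\langle E_n\rangle\qquad\text{minimize }\operatorname{tr}X\quad\text{subject to } 2X_{12}=2,\quad X\succeq0 .$$

Here $A=e_1e_2^T+e_2e_1^T$, $b=2$ and $u^*=1$. The optimal solution is unique and strictly complementary. Problem $\langle E_2\rangle$ is the example of [8, 10]. We use the feasible points

$$X=\begin{pmatrix}x&1\\1&y\end{pmatrix}\oplus\operatorname{diag}(x_3,\dots,x_n),\qquad Z=\begin{pmatrix}1&-u\\-u&1\end{pmatrix}\oplus I.\tag{10}$$

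For these we take a block-diagonal frame. Then $w_1\ge w_2$ come from the leading block, and $w_i=x_i$ for $i\ge3$. By (8), the iteration preserves the form (10), and $P_{ii}=-1$ for $i\ge3$. When $n=2$, every feasible point has this form.

## 3. Directions that jam

Our aim in this section is the following test.

**Theorem 3.** *Let $\varphi$ be a profile that is monotone near $0$. Let $n\ge2$ and $\lambda\in(0,1)$.*

*(a) If $I_+<\infty$, the algorithm jams on the primal side on $\langle E_n\rangle$ from a nonempty open subset of the points (10).*

*(b) If $I_+=\infty$, it does not jam on the primal side on any problem, from any starting point.*

*The same statements hold for $I_-$, the dual side, and the mirror of $\langle E_n\rangle$.*

Part (a) comes from a local statement that we will use again in Section 4.

**Lemma 4.** *Take a scale-invariant direction of order $n\geq2$. Let $\bar w=(\bar w_1,0,\bar w_3,\dots,\bar w_n)$, with $\bar w_1>2$ and $\bar w_i>0$ for $i\ge3$. Suppose that*

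$$\varphi_{12}(w)\ge\eta(\sqrt{w_2})$$

*for all positive $w$ near $\bar w$, where $\eta$ is positive and nonincreasing near $0$, and $dt/(t\eta(t))$ is integrable near $0$. Then the conclusion of Theorem 3(a) holds for every $\lambda$.*

*Proof.* Consider the boundary point of the form (10) with

$$u=0,\qquad xy=1,\qquad x+y=\bar w_1,\qquad x>y,\qquad x_i=\bar w_i .$$

There $w=\bar w$ and $Z=I$. Since $x\ne y$, the leading block of $X$ does not commute with that of $A$. Hence $\tilde A_{12}\ne0$ at this point. Its block eigenvalues are distinct, so $|\tilde A_{12}|$ is continuous nearby.

Let $U$ be a small ball around this point. At interior feasible points of $U$, the matrices $F$ and $\tilde A$ are bounded, $|\tilde A_{12}|\ge c$, and $w_1\asymp1$. By Lemma 2, $\Delta u$, $Q$ and the diagonal of $P$ are bounded. Moreover (8) gives

$$c\min\{\varphi_{12},w_2^{-1/2}\}\le|P_{12}|\le Kw_2^{-1/2}.$$

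The upper bound shows that $\Delta X=FW^{1/2}PW^{1/2}F^T$ is bounded. The hypothesis implies $\eta(t)\to\infty$ as $t\to0$. So, if $U$ is small enough, the lower bound shows that the primal blocks and

$$\alpha\le K\left(\frac1{\eta(\sqrt{w_2})}+\sqrt{w_2}\right).\tag{11}$$

The leading block of $\alpha P$ has eigenvalue $-\lambda$ and trace $O(\alpha)$. Its other eigenvalue is therefore $\lambda+O(\alpha)$. Thus $w_1w_2$, the product of the determinants of the leading blocks of $X$ and $Z$, is multiplied by $1-\lambda^2+O(\alpha)$. Meanwhile $w_1$ changes by $O(\alpha)$. After shrinking $U$ we have

$$\sqrt{w_2^+}\le\rho\sqrt{w_2},\qquad\rho=\sqrt{1-\lambda^2/2}.$$

Start in the concentric ball of half the radius, with $\sqrt{w_2}<\epsilon$. As long as the iterates stay in $U$, both the sum of the steps and the length of the sequence are at most

$$K\sum_{k\ge0}\left(\frac1{\eta(\rho^k\epsilon)}+\rho^k\epsilon\right)\le K'\left(\int_0^{\epsilon/\rho}\frac{dt}{t\eta(t)}+\epsilon\right).$$

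The right side tends to $0$ with $\epsilon$. For small $\epsilon$, induction shows that the sequence never leaves $U$. It has finite length, it fails by (6), and $\lim Z_k\succ0$. □

*Proof of Theorem 3.* (a) Since $I_+<\infty$, the profile is unbounded, and hence nonincreasing near $0$. Apply Lemma 4 with $\eta=\varphi$ and $\bar w=(3,0,1,\dots,1)$.

(b) Put $\psi(t)=\max_{[t,1]}\varphi$. Either $\psi$ is bounded or it equals $\varphi$ near $0$. In both cases $\int_0^1dt/(t\psi)=\infty$. Let $a_k=1/\psi(c(1-\lambda)^k)$, with $c\le1$ from (7). Then

$$a_k\text{ is nonincreasing},\qquad\sum_ka_k=\infty,\qquad\varphi_{ij}\le1/a_k\text{ at iteration }k.\tag{12}$$

Suppose the algorithm jams on the primal side. Then $\alpha_k\to0$. Since $\lim Z_k\succ0$, we also have $\|\alpha_kQ_k\|\le K\|Z_{k+1}-Z_k\|\to0$. So the primal blocks for all large $k$, and (5) gives

$$\lambda\le\alpha_k+K\|Z_{k+1}-Z_k\|/a_k .$$

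Thus $\|Z_{k+1}-Z_k\|\ge ca_k$ for large $k$, which contradicts finite length.

The statements about $I_-$ follow by passing to the mirror. □

For example, the profiles $(1+t^{1+p})/(t+t^p)$ give dual HKM, NT and HKM at $p=-1,0,1$. Every member with $p\ne0$ jams on some problem, however small $|p|$ is. For the profiles $(1+\log(1/t))^\gamma$, jamming is possible exactly when $|\gamma|>1$.

## 4. Rational directions

For $n\ge3$, the multiplier $\varphi_{12}$ of a scale-invariant direction may depend on all the eigenvalues. The next theorem allows this, and it assumes no monotonicity.

**Theorem 5.** *Take any rational scale-invariant direction of order $n\ge2$. On one of the two problems $\langle E_n\rangle$ and its mirror, the algorithm converges to a non-optimal point for every $\lambda\in(0,1)$, from a suitable starting point. If $n=2$, it does so from a nonempty open set of starting points.*

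*Proof.* By Lemma 1 we can write

$$\sqrt{w_1w_2}\,\varphi_{12}(w)=w_2^{\,j}\,\frac{p(w)}{q(w)},$$

where $j$ is an integer and $p,q$ are polynomials not divisible by $w_2$. Choose $\bar w$ as in Lemma 4 with $p(\bar w)q(\bar w)\ne0$. Near $\bar w$ we have

$$\varphi_{12}\asymp w_2^{\,j-1/2}.$$

The exponent cannot be zero. If $j\le0$, then $\varphi_{12}\ge c/\sqrt{w_2}$, and Lemma 4 applies with $\eta(t)=c/t$. If $j\ge1$, then $1/\varphi_{12}\ge c/\sqrt{w_2}$, and the same lemma gives failure on the mirror. □

Thus the half-integer exponent in the NT scaling cannot be imitated by a rational scale-invariant formula.

## 5. Directions that succeed

Theorem 3(b) excludes only one kind of failure. In order two we can exclude all of them, including those in which both matrices become singular.

**Theorem 6.** *Take a scale-invariant direction of order two whose profile is monotone near $0$. The following are equivalent.*

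*(i) $I_+=I_-=\infty$.*

*(ii) The algorithm succeeds on every problem of order two, for every $\lambda$ and every starting point.*

*(iii) For some $\lambda$, it succeeds on $\langle E_2\rangle$ and on its mirror from dense sets of starting points.*

*More precisely, $I_+=\infty$ implies success when $m=1$, and $I_-=\infty$ implies success when $m=2$.*

With one constraint there is also a result in every order.

**Theorem 7.** *Suppose that $m=1$ and that $\Phi\succeq0$ at every iterate. Then the algorithm succeeds for every $n$, every $\lambda$ and every starting point. This applies to NT and to dual HKM.*

If $m=0$, or if $m=1$ and $b=0$, then $Q=0$, $P=-I$ and $\alpha=\lambda$, so the algorithm succeeds. The case $n=2$, $m=3$ is the mirror of $m=0$. For $m=1$ we may therefore assume $b>0$, after changing the signs of $A$ and $b$ if necessary.

The next lemma describes a failing sequence. It permits a different multiplier at each iteration.

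**Lemma 8.** *Let $n=2$, $m=1$ and $b>0$. Suppose iteration $k$ uses (5) with some off-diagonal multiplier $\varphi_k>0$, and suppose the algorithm fails. Order the frame so that $w_1\ge w_2$, and put $h=\det X$ and $\chi=\alpha|P_{12}|$. Then at every iteration*

$$\chi\le K\varphi_k\tau\sqrt d,\qquad\det Z\ge cd,\qquad\tau h\le K\alpha,\tag{13}$$

$$\tau=\lambda\quad\text{or}\quad\chi\ge\lambda-K\alpha,\tag{14}$$

$$h^+/h\ge\max\{1+\tau-\chi^2,\ 1-\lambda^2\}-K\alpha.\tag{15}$$

*Moreover, $\sum_k\chi_k/\varphi_k<\infty$.*

*Proof.* The gap is bounded away from zero, so $w_1\asymp1$. From (9) and $\tilde A\succeq-KI$ we see that $\tilde A_{11}$ is bounded. The smaller eigenvalue $\nu$ of $\tilde A$ lies in $[-K,\tilde A_{11}]$, so it is bounded too. Taking the trace and the determinant gives

$$\tilde A_{22}=1/d+O(1),\qquad\tilde A_{12}^2=\tilde A_{11}\tilde A_{22}-\nu/d\le K/d .$$

Since $\chi=\varphi_k\tau d\,|\tilde A_{12}|$, the first inequality of (13) follows. Also

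$$\sqrt{d_k}-\sqrt{d_{k+1}}\ge\tau_k\sqrt{d_k}/2\ge c\chi_k/\varphi_k,$$

and summing proves the last assertion of the lemma.

With $s=u-u_0\in[0,d_0]$ we have

$$\frac{\det Z_0}{\det Z}=\det(I+s\tilde A)=\frac{d_0}{d}(1+s\nu)\le\frac Kd .$$

This is the second inequality of (13). It implies $w_2=h\det Z/w_1\ge chd$. For small $d$, (8) then gives

$$\Delta u\le\frac b{w_2\tilde A_{22}^2}\le\frac{Kd}h.$$

The same bound holds when $d$ is bounded away from zero, because $\Delta u$ and $h$ are bounded. This is the third inequality of (13).

By (8),

$$\alpha P_{11}=O(\alpha),\qquad\alpha P_{22}=\tau+O(\alpha).$$

So the smaller eigenvalue $e$ of $\alpha P$ is at least $-\chi-K\alpha$. If the dual does not block, then $e=-\lambda$, which proves (14). Next,

$$h^+/h=\det(I+\alpha P)=1+\tau-\chi^2+O(\alpha).$$

Finally, $e\ge-\lambda$ and $\operatorname{tr}(\alpha P)\ge-K\alpha$. If $e\geq0$, the determinant is at least $1$. If $e<0$, it is at least $(1+e)(1-e-K\alpha)\ge1-\lambda^2-K\alpha$. This proves (15). □

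*Proof of Theorem 6.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3(a). By mirror symmetry it remains to prove success when $m=1$ and $I_+=\infty$.

Suppose the algorithm fails, and let $B=\{k:\chi_k>\lambda/2\}$. By Lemma 8 and (12),

$$\sum_{k\in B}a_k<\infty.\tag{16}$$

For large $k\notin B$, (14) gives $\tau_k=\lambda$, and then (15) gives $h_{k+1}\ge(1+\lambda/2)h_k$. For every $k$ we have $h_{k+1}\ge(1-\lambda)^2h_k$. Since $h_k$ is bounded above, there is $\beta>0$ such that

$$|B\cap\{0,\dots,N-1\}|\ge\beta N-K\qquad\text{for all }N.$$

The $a_k$ are positive and nonincreasing, so summation by parts yields

$$\sum_{k\in B,\ k<N}a_k\ge\beta\sum_{k<N}a_k-Ka_0 .$$

The right side tends to infinity, contradicting (16). □

*Proof of Theorem 7.* By Lemma 2 and the Schur product theorem,

$$\Phi\circ\tilde A+KI=\Phi\circ(\tilde A+KI)\succeq0 .$$

Since $\Delta u$ is bounded, $P\succeq-K_1I$ for some constant $K_1>0$.

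Suppose the algorithm fails. Then $\alpha_k\to0$, so the dual blocks for all large $k$. The matrix $M=\alpha(P+K_1I)$ is positive semidefinite. Since $\operatorname{tr}(\Phi\circ\tilde A)=\operatorname{tr}\tilde A\ge1/d-K$, we have $\operatorname{tr}M\ge\lambda-K\alpha$. Hence, for large $k$,

$$\frac{\det X^+}{\det X}=\det\big((1-K_1\alpha)I+M\big)\ge(1-K_1\alpha)^n(1+\operatorname{tr}M)\ge1+\frac\lambda2 .$$

This contradicts the boundedness of $X_k$.

For NT, $\Phi$ is the all-ones matrix. For dual HKM, $\Phi=[2\sqrt{w_iw_j}/(w_i+w_j)]$ is a diagonal scaling of a Cauchy matrix. Both are positive semidefinite. □

## 6. Combinations of the two HKM directions

In order two, HKM can fail only when $m=1$, and dual HKM only when $m=2$. It is therefore natural to use them in turn. The outcome now depends on the step fraction.

**Theorem 9.** *Let the algorithm use HKM and dual HKM alternately, beginning with either.*

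*(a) If $\lambda\le(\sqrt5-1)/2$, it succeeds on every problem of order two from every starting point.*

*(b) If $\lambda>(\sqrt5-1)/2$, it fails on $\langle E_2\rangle$ from a nonempty open set of starting points.*

*Proof.* The threshold is the value of $\lambda\in(0,1)$ at which

$$\kappa:=(1+\lambda)(1-\lambda^2)=1+\lambda(1-\lambda-\lambda^2)$$

equals $1$.

(a) Passing to the mirror preserves alternation, so assume $m=1$ and $b>0$. Suppose the algorithm fails.

At dual HKM steps $\varphi_k\le1$, so by Lemma 8 the numbers $\chi_k$ at these steps are summable. By (14), $\tau_k=\lambda$ at all late dual HKM steps. By (15), these steps multiply $h$ by at least $1+\lambda$, and HKM steps multiply it by at least $1-\lambda^2$, both up to summable errors. Since $\kappa\ge1$, it follows that $\inf_kh_k>0$. Now (13) gives $\tau_k\le K\alpha_k\to0$, a contradiction.

(b) Here $h=xy-1$ and $d=1-u$. Consider points with $1/2\le g\le2$ and with $h$ and $d$ sufficiently small. The constants below are uniform over such points.

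We have $w_1\asymp1$ and $w_2\asymp hd$. The eigenvalues of $\tilde A$ are $1/d$ and $-1/(1+u)$. Thus $w_2\tilde A_{22}=O(h)$, and (9) gives $\tilde A_{11}\asymp1$. Consequently

$$\tilde A_{22}=1/d+O(1),\qquad\tilde A_{12}^2=\tilde A_{11}\tilde A_{22}-\det\tilde A\asymp1/d .$$

By (8),

$$\Delta u\asymp\Big(1+h/d+\varphi_{12}\sqrt{h/d}\Big)^{-1},\qquad|P_{12}|\asymp\varphi_{12}\,\Delta u/\sqrt d .$$

At an HKM step, $\varphi_{12}\asymp(hd)^{-1/2}$. Then $\Delta u\asymp d$, so $Q$ and the diagonal of $P$ are bounded, while $|P_{12}|\asymp h^{-1/2}$. The primal blocks, and

$$\alpha\asymp\sqrt h,\qquad h^+/h=1-\lambda^2+O(\alpha),\qquad d^+\le d .$$

At a dual HKM step, $\varphi_{12}\asymp\sqrt{hd}$. Then $\Delta u\asymp d/(d+h)$ and $P_{12}=O(\sqrt h)$, so $P\succeq-KI$. The dual blocks, and

$$\alpha\asymp d+h,\qquad h^+/h=1+\lambda+O(\alpha),\qquad d^+=(1-\lambda)d .$$

Since $\kappa<1$, two consecutive steps multiply $h$ by at most $(1+\kappa)/2<1$, and $d$ by at most $1-\lambda$. So, as long as $g\ge1/2$, the numbers $h$ and $d$ stay small and the steps sum to at most $K(\sqrt{h_0}+d_0)$.

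Take $1<g_0<2$, with $h_0$ and $d_0$ small enough that this bound is below $1/2$. These conditions define a nonempty open set. By induction, $g_k\ge g_0\big(1-\sum_{j<k}\alpha_j\big)>1/2$ for all $k$. □

Finally, we show that scale invariance cannot be dropped from Theorem 5.

**Theorem 10.** *For $n=2$, consider the rational direction*

$$\mathcal E=\omega\,\mathcal E^{\rm HKM}+(1-\omega)\,\mathcal E^{\rm dual\ HKM},\qquad\omega=\frac{\det X}{(\operatorname{tr}X)^2}.$$

*With this direction the algorithm succeeds on every problem of order two, for every $\lambda$ and every starting point.*

*Proof.* We have $0<\omega\le1/4$. The iteration has the form (5), with

$$\varphi_k=\omega\,\frac{g}{2\sqrt{\det X\det Z}}+(1-\omega)\,\frac{2\sqrt{\det X\det Z}}{g}.$$

Suppose it fails. Then $g\asymp1$ and $\operatorname{tr}X\asymp1$, and $\det Z$ is bounded above. Hence

$$\varphi_k\asymp\sqrt{\det X/\det Z}.$$

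This estimate is unchanged on passing to the mirror, so we may assume $m=1$ and $b>0$. The three inequalities (13) give

$$\chi^2\le K\tau^2h\le K'\alpha\to0 .$$

By (14), $\tau_k=\lambda$ for all large $k$. By (15), $h_k$ then grows geometrically, which is impossible. □

## 7. Concluding Remarks

Consider three properties of a direction of order two: scale invariance, rationality, and success on all problems. HKM has the first two, NT has the first and third, and the direction of Theorem 10 has the last two. By Theorem 5, no direction has all three.

Primal-dual symmetry is not what protects NT. The profiles $(1+\log(1/t))^\gamma$ with $0<|\gamma|\le1$ lack it and still succeed in order two. For profiles monotone near $0$, only the growth or decay at $0$ matters. Theorem 6 also shows that the example of [8, 10] and its mirror form a complete test in this class: a direction that solves these two solves every problem of order two.

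For $n\ge3$, divergence of the two integrals excludes jamming on either side, but we do not claim that it implies success. Outside the setting of Theorem 7, our arguments do not rule out sequences of infinite length, or limits at which both matrices are singular. All results here concern a common primal and dual step length and no centering.

## References

[1] E. de Klerk, C. Roos, and T. Terlaky. Polynomial primal-dual affine scaling algorithms in semidefinite programming. *Journal of Combinatorial Optimization*, 2:51–69, 1998.

[2] C. Helmberg, F. Rendl, R. J. Vanderbei, and H. Wolkowicz. An interior-point method for semidefinite programming. *SIAM Journal on Optimization*, 6:342–361, 1996.

[3] F. Hiai and D. Petz. Riemannian metrics on positive definite matrices related to means. *Linear Algebra and its Applications*, 430:3105–3130, 2009.

[4] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM Journal on Optimization*, 7:86–125, 1997.

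[5] R. D. C. Monteiro. Primal-dual path-following algorithms for semidefinite programming. *SIAM Journal on Optimization*, 7:663–678, 1997.

[6] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, 15:191–214, 1990.

[7] R. D. C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Mathematical Programming*, 81:281–299, 1998.

[8] M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Mathematical Programming*, 83:393–406, 1998.

[9] M. Muramatsu. On a commutative class of search directions for linear programming over symmetric cones. *Journal of Optimization Theory and Applications*, 112:595–625, 2002.

[10] M. Muramatsu and R. J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Mathematics of Operations Research*, 24:149–175, 1999.

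[11] Yu. E. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, 8:324–364, 1998.

[12] C.-K. Sim and G. Zhao. Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem. *Mathematical Programming*, 110:475–499, 2007.

[13] M. J. Todd. A study of search directions in primal-dual interior-point methods for semidefinite programming. *Optimization Methods and Software*, 11:1–46, 1999.

[14] M. J. Todd, K. C. Toh, and R. H. Tütüncü. On the Nesterov–Todd direction in semidefinite programming. *SIAM Journal on Optimization*, 8:769–796, 1998.

[15] R. J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Mathematics of Operations Research*, 20:163–174, 1995.
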